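# Optimal rational kernels for computing spectral densities of self-adjoint operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density of a self-adjoint operator can be approximated from $m$ values of its resolvent at distance $\epsilon$ from the real axis. For a density of local Hölder smoothness $s<m$, the rational kernels of Colbrook, Horning, and Townsend have pointwise error $\mathcal O(\epsilon^s)$. We construct explicit kernels with the same poles whose error, for exact resolvent values, is $\mathcal O((\epsilon/m)^s)$, uniformly for $m>s$ and bounded $\epsilon$. For locally analytic densities, the same family converges geometrically in $m$ at any fixed $\epsilon$. We then determine the smallest worst-case error of any deterministic algorithm that uses $m$ values of $\langle(\mathcal L-z)^{-1}f,f\rangle$ with $|\operatorname{Im}z|\ge\epsilon$, each accurate to $\delta$. If the local Hölder seminorm is at most $M$ and $\lambda=\log(M\epsilon^s/\delta)$, this error is asymptotic to
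$$
A_sM\Big(\frac{\epsilon}{2m}\sum_{j\in\mathbb Z}\operatorname{sech}^2\frac{j\lambda}{m}\Big)^{s}
$$
as $\min(m,\lambda)\to\infty$ with $\epsilon$ bounded, where $A_s$ is the Bohr–Favard constant. Rational kernels with explicit poles on a horizontal segment attain it.

## 1. Introduction

A self-adjoint operator $\mathcal L$ with continuous spectrum is diagonalized by its spectral measure. Many quantities in scattering theory and condensed matter physics are values of the density $\rho_f$ of this measure with respect to a vector $f$. Colbrook, Horning, and Townsend [3] compute such values by convolving the measure with a rational kernel, which reduces the problem to shifted linear systems $(\mathcal L-z)u=f$ and inner products $\langle u,f\rangle$. Three resources govern a computation of this kind:

1. The number $m$ of shifted systems.
2. The distance $\epsilon$ from the shifts to the real axis.
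3. The accuracy $\delta$ of each computed inner product.

The main theorem of [3] gives the error $\mathcal O(\epsilon^s)+\mathcal O(\epsilon^m\log(1/\epsilon))$ for a density of local Hölder smoothness $s$, with $m$ fixed and $\delta=0$. Once $m>s$, it promises nothing for further solves. More accuracy must then come from a smaller $\epsilon$, which makes every solve harder.

We show that further solves improve the resolution, and we determine by how much. With the poles used in [3] and different residues, the error for exact data is $\mathcal O((\epsilon/m)^s)$ for all $m>s$ (see Theorem 4.1). In particular, $\epsilon$ need not tend to zero.

Our main result (see Theorem 5.2) gives the optimal error in terms of all three resources, including its leading constant. It is an asymptotic statement as $m$ and $\log(M\epsilon^s/\delta)$ tend to infinity, at arbitrary relative rates. The lower bound covers all deterministic algorithms based on these inner products, including nonlinear ones that choose their shifts adaptively. The upper bound is attained by a rational kernel. This also gives an asymptotically optimal placement of the poles, a choice that is made empirically in [3].

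We fix notation in section 2 and discuss earlier work in section 3. The explicit kernels are constructed in section 4, and the optimal rate is the subject of section 5. We conclude in section 6. The two theorems are proved in the appendices.

## 2. Smoothed spectral measures

Let $\mathcal L$ be self-adjoint on a Hilbert space and let $\|f\|=1$. The spectral measure $\mu_f$ is the probability measure on $\mathbb R$ for which
$$
G(z):=\langle(\mathcal L-z)^{-1}f,f\rangle=\int_{\mathbb R}\frac{d\mu_f(y)}{y-z},\qquad z\notin\mathbb R .
$$
Every Borel probability measure arises in this way, from multiplication by $y$ on $L^2(\mu_f)$ with $f=1$.

We write $s=n+\alpha$, where $n\ge0$ is an integer and $0<\alpha\le1$. For $\psi\in\mathcal C^n(I)$, put
$$
[\psi]_{s,I}=\sup_{x\ne y\in I}\frac{|\psi^{(n)}(x)-\psi^{(n)}(y)|}{|x-y|^\alpha},\qquad [\psi]_s=[\psi]_{s,\mathbb R}.
$$

**Definition 2.1 (locally regular measures).** Fix $x_0\in\mathbb R$ and $s,M,\eta>0$, and let $I=(x_0-\eta,x_0+\eta)$. The class $\mathcal P$ consists of the probability measures that are absolutely continuous on $I$, with a density $\rho_f$ satisfying $[\rho_f]_{s,I}\le M$. Nothing is assumed outside $I$.

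Following [3, Def. 5.1], we call $K$ an *$N$th order kernel* if $\int K=1$, $\int x^jK(x)\,dx=0$ for $0<j<N$, and $|K(x)|\le C_K(1+|x|)^{-N-1}$. We write $K_\epsilon(x)=\epsilon^{-1}K(x/\epsilon)$.

Let $a_1,\dots,a_m$ be distinct points of the upper half-plane $\mathbb C_+$. A real rational function that vanishes at infinity and has only simple poles, all among the $a_j$ and $\overline{a_j}$, can be written as
$$
K(x)=\frac1\pi\operatorname{Im}\sum_{j=1}^m\frac{\alpha_j}{x-a_j},\qquad \alpha_j=2\pi i\operatorname{Res}_{a_j}K. \tag{2.1}
$$
The smoothed measure is then computed from $m$ independent solves:
$$
[K_\epsilon*\mu_f](x_0)=-\frac1\pi\operatorname{Im}\sum_{j=1}^m\alpha_jG(x_0-\epsilon a_j). \tag{2.2}
$$
In [3], the residues are chosen to make $K$ an $m$th order kernel, which determines them uniquely. Theorem 5.2 of [3] then gives
$$
|\rho_f(x_0)-[K_\epsilon*\mu_f](x_0)|=\mathcal O(\epsilon^s)+\mathcal O(\epsilon^m\log(1/\epsilon))\qquad\text{as }\epsilon\downarrow0. \tag{2.3}
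$$

## 3. Related work

### 3.1. Rational kernels and moment methods

The resolvent approach of [2, 3] has been extended to generalized eigenfunctions [4] and to operators on surfaces [6], and it has been combined with Chebyshev expansions [20]. These extensions fix the order and let $\epsilon\downarrow0$, with rates of the form (2.3).

Moment methods resolve a scale $1/m$ from $m$ moments. Examples are the kernel polynomial method [19] and the high-order filters for unitary operators of Colbrook and Townsend [5]. Applying such filters to the Cayley transform of $\mathcal L-x_0$ is another route to the order $(\epsilon/m)^s$ in exact arithmetic. It requires sequential solves, each acting on the previous solution vector. Our kernels need only the independent scalars in (2.2).

### 3.2. Analytic continuation and deconvolution

Recovering $\rho_f$ from $G$ is a problem of analytic continuation to the boundary. The conditioning of analytic continuation is studied in [7, 10, 18], and optimal continuation from given discrete data in [12]. The instability of sharpening a Poisson-smoothed spectral function is discussed in [13]. Errors that decay like a power of $1/\log(1/\delta)$ are familiar from statistical deconvolution [8].

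We know of no earlier result that optimizes over the shifts for a given number of inexact values, or that identifies the constant in this problem.

### 3.3. Tools from approximation theory

Our proofs use several classical ideas. Rational analogues of the Fejér and Jackson kernels, built from Blaschke products, were developed by Rusak [17]. Lower bounds from pairs of indistinguishable inputs, often built from Blaschke products, are standard in optimal recovery [14], as is the duality argument in Lemma B.1. The conformal map in section 5.2 is that of the parallel-plate capacitor [15]. Lemma B.5 adapts Baernstein's star function [1], and Lemma B.6 uses a Fekete-type selection. We refer to [16] for basic potential theory.

## 4. Kernels built from Blaschke products

The kernels of [3] spend all of their free parameters on vanishing moments, although only the moments up to order $n$ are needed for a density in $\mathcal P$. This raises a question:

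> Can the remaining parameters make the kernel narrower, without moving its poles?

### 4.1. The construction

For $\operatorname{Im}a\ge1$, define
$$
b_a(z)=\frac{1-z/a}{1-z/\overline a},\qquad P_a(x)=\frac{2\operatorname{Im}a}{|x-a|^2}.
$$
On the real line we have $|b_a|=1$, $b_a'/b_a=iP_a$, and $0<P_a\le2$. For a set $J$ of indices, put
$$
B_J=\prod_{j\in J}b_{a_j},\qquad \sigma_J=\sum_{j\in J}P_{a_j}(0),\qquad W_J(z)=\frac{B_J(z)-1}{i\sigma_Jz}. \tag{4.1}
$$
We omit the subscript when $J$ contains all the indices. Near the origin, $B_J(x)$ behaves like $e^{i\sigma_Jx}$. Hence $W_J$ equals $1$ at the origin and has width about $1/\sigma_J$, even though its poles stay at distance at least $1$ from the real axis.

Now take any distinct poles $a_1,\dots,a_m\in[-1,1]+i$, such as the equispaced poles of [3]. Given $1\le N\le m$, split the indices into sets $J_1,\dots,J_N$ of size $\lfloor m/N\rfloor$ or $\lceil m/N\rceil$, and define
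$$
K(x)=\frac{\operatorname{Im}F(x)}{\pi x},\qquad F=\prod_{l=1}^NW_{J_l}. \tag{4.2}
$$
This is a rational function of the form (2.1). For $N=1$ it is a rational Fejér kernel. For $N=m$ it is the kernel of [3], because it has order $m$ by the next theorem.

### 4.2. Pointwise convergence

**Theorem 4.1.** Let $K$ be given by (4.2), let $\epsilon>0$, and put $h=N\epsilon/m$. Then $K_\epsilon=k_h$, where $k$ is an $N$th order kernel with $C_k\le4\cdot8^N$. The error $E=|\rho_f(x_0)-[K_\epsilon*\mu_f](x_0)|$ satisfies the following bounds.

(i) If $s<N$ and $\mu_f\in\mathcal P$, then, with a constant depending only on $s$ and $N$,
$$
E\le C(s,N)\Big(Mh^s+(\eta^{-1}+M\eta^s)(h/\eta)^N\Big).
$$

(ii) Suppose that $\mu_f$ is absolutely continuous on $I$, and that $\rho_f$ extends analytically to the disk $|z-x_0|<\eta$ with $|\rho_f|\le M$ there. If $N\ge2$ and $16h\le\eta$, then
$$
E\le128\,(M+\eta^{-1})\,(16h/\eta)^{N-1}.
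$$

*Proof.* See Appendix A. ∎

Taking $N=\lfloor s\rfloor+1$ in (i) gives $E=\mathcal O((\epsilon/m)^s)$, uniformly for $m>s$ and bounded $\epsilon$. For a given error, the shifts may therefore lie a factor of order $m$ farther from the spectrum than (2.3) suggests.

In (ii), take $N=\min\{m,\lfloor m\eta/(16e\epsilon)\rfloor\}$. Once $N\ge2$, we obtain $E\le128(M+\eta^{-1})e^{1-N}$. This is geometric convergence in $m$ for every fixed $\epsilon$.

Since $C_k$ does not depend on $m$, the $L^p$ bounds of [3] also hold with $h$ in place of $\epsilon$.

**Remark 4.2 (the logarithm).** If $s>N$, every rational $N$th order kernel has error $\mathcal O(\epsilon^N)$, without the logarithm in (2.3). For the Poisson kernel this is classical. In general, take $x_0=0$ and write $\rho_f=T+cx^N+\mathcal O(|x|^{N+\beta})$ on $I$, where $\deg T<N$ and $\beta>0$. The kernel reproduces $T$, and $|K_\epsilon(x)|\le C_K\epsilon^N|x|^{-N-1}$. The error is therefore
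$$
\pm c\,\epsilon^N\int_{-\eta/\epsilon}^{\eta/\epsilon}x^NK(x)\,dx+\mathcal O(\epsilon^N).
$$
The integral stays bounded because $x^NK(x)=c'/x+\mathcal O(x^{-2})$ at infinity.

## 5. The optimal rate

Theorem 4.1 assumes exact values of $G$. An error $\delta$ in each value can change (2.2) by $\pi^{-1}\delta\sum|\alpha_j|$. Clustering the poles near $i$ increases $\sigma$, and hence the resolution, but it also inflates the residues. We now find the best balance between these effects and show that no other algorithm improves on it.

### 5.1. The smallest worst-case error

**Definition 5.1 (admissible algorithm).** An admissible algorithm is a deterministic procedure that chooses at most $m$ points $z_j$ with $|\operatorname{Im}z_j|\ge\epsilon$. After each choice it receives a number within $\delta$ of $G(z_j)$, and later choices may depend on earlier answers. It then returns an estimate of $\rho_f(x_0)$. We denote by $\mathcal E(m,\epsilon,\delta)$ the infimum, over these algorithms, of the worst-case error over all $\mu_f\in\mathcal P$ and all permitted answers.

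Two quantities describe $\mathcal E$. With $\widehat\psi(t)=\int\psi(x)e^{-itx}dx$, extended to tempered distributions, the first is the Bohr–Favard constant
$$
A_s=\sup\big\{|\psi(0)|:\ \psi\text{ real and bounded},\ [\psi]_s\le1,\ \widehat\psi=0\text{ on }(-1,1)\big\}.
$$
It is positive and finite (see Lemma B.1). For integer $s$, the Bohr–Favard inequality [11] gives
$$
A_s=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}},
$$
so that $A_1=\pi/2$ and $A_2=\pi^2/8$. The second quantity is an effective bandwidth,
$$
\Omega(m,\lambda)=\frac{2m}{\sum_{j\in\mathbb Z}\operatorname{sech}^2(j\lambda/m)},\qquad \Omega(m,\infty)=2m .
$$

**Theorem 5.2.** Fix $s,M,\eta,\epsilon_0>0$. Let $\lambda=\log(M\epsilon^s/\delta)$, with $\lambda=\infty$ if $\delta=0$. As $\ell:=\min(m,\lambda)\to\infty$,
$$
\mathcal E(m,\epsilon,\delta)=(A_s+o(1))\,M\left(\frac{\epsilon}{\Omega(m,\lambda)}\right)^s, \tag{5.1}
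$$
uniformly for $0<\epsilon\le\epsilon_0$. The upper bound is attained by (2.2) with a rational kernel. Its poles are those of (5.4), with $(m,\lambda)$ replaced by
$$
m'=\min\{m,\lfloor\ell^2\rfloor\},\qquad \lambda'=\min\{\lambda,\ell^2\}-(s+3)\log\ell. \tag{5.2}
$$

*Proof.* See Appendix B. ∎

The sum $\sum_j\operatorname{sech}^2(j\kappa)$ is at most $1+2/\kappa$, by comparison with an integral. It is at least $1$. It is also at least $2/\kappa$, by Poisson summation, since $\operatorname{sech}^2$ has a positive Fourier transform. Therefore
$$
\frac{2m\lambda}{2m+\lambda}\le\Omega(m,\lambda)\le\min\{2m,\lambda\}. \tag{5.3}
$$
With exact data, the optimal error is thus asymptotic to $A_sM(\epsilon/(2m))^s$. When $m/\lambda\to\infty$, it is asymptotic to $A_sM(\epsilon/\lambda)^s$.

The transition between these regimes is abrupt. We have $\Omega\approx0.874\lambda$ for $m=\lambda/2$ and $\Omega\approx0.998\lambda$ for $m=\lambda$, so little is gained from more than $\lambda$ solves.

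### 5.2. Optimal poles

For $\kappa>0$, let
$$
Z_\kappa(w)=\lim_{p\to\infty}\sum_{|j|\le p}\tan\Big(\frac w2+ij\kappa\Big).
$$
This function maps the line $\operatorname{Im}w=\kappa$ onto a segment $S_\kappa=[-L_\kappa,L_\kappa]+i$. Let $\nu_\kappa$ be the distribution of $Z_\kappa(t+i\kappa)$ when $t$ is uniform on $[0,2\pi]$. Lemma B.2 shows that $\nu_\kappa$ is the equilibrium measure of $S_\kappa$ for the Green function of $\mathbb C_+$. Given $m$ and $0<\lambda<\infty$, we place the poles at its quantiles:
$$
a_j=c_j+i,\qquad \nu_{\lambda/m}\big((-\infty,c_j]+i\big)=\frac{j-1/2}{m},\qquad1\le j\le m. \tag{5.4}
$$
The residues are constructed in section B.3.

For exact data and prescribed distinct poles with $\operatorname{Im}a_j\ge1$, the arguments of sections B.3 and B.5 give the optimal error $(A_s+o(1))M(\epsilon/\sigma)^s$ as $\sigma\to\infty$. (Take $\Theta=B$ in section B.5.) The equispaced poles of [3] have $\sigma\sim\pi m/2$. With the best residues, they therefore lose a factor $(4/\pi)^s$ relative to the optimal poles.

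## 6. Conclusions

For locally Hölder densities, the resolution available from $m$ resolvent values is $\epsilon/\Omega(m,\lambda)$ rather than $\epsilon$. Rational kernels reach this limit with the optimal constant, and adaptivity and nonlinearity give no asymptotic advantage in the worst case. An implementation of (2.2) needs only new poles and residues.

Our analysis counts solves and does not model their discretization cost. We give no rate for the $o(1)$ term in (5.1), and a closed form for $A_s$ only for integer $s$. The lower bound does not cover randomized algorithms, or algorithms that use information about $\mathcal L$ and $f$ beyond Definition 5.1.

## Appendix A. Error bounds for the explicit kernels

In both appendices we take $x_0=0$. Our hypotheses are invariant under reflection, so we may estimate $\int k_h\,d\mu_f$ in place of $[k_h*\mu_f](0)$. We write $\|u\|_N=\sup_x(1+|x|)^{N+1}|u(x)|$.

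### A.1. Two basic estimates

Consider a real function $k$ with $\int|k(x)|(1+|x|)^sdx<\infty$ and
$$
\int k=1,\qquad\int x^jk(x)\,dx=0\quad(1\le j\le n). \tag{A.1}
$$
Let $\mathcal B$ be the set of real $\psi\in\mathcal C^n(\mathbb R)$ with $[\psi]_s\le1$ and $\psi(0)=\dots=\psi^{(n)}(0)=0$. Its members satisfy $|\psi(x)|\le|x|^s$. Subtracting Taylor polynomials shows that
$$
e_s(k):=\sup_{[\psi]_s\le1}\Big|\psi(0)-\int k\psi\Big|=\sup_{\psi\in\mathcal B}\int k\psi\le\int|k(x)||x|^s\,dx. \tag{A.2}
$$

**Lemma A.1.** Suppose that $k$ satisfies (A.1) and that $\|k\|_N<\infty$ for some $N>s$. For $\mu_f\in\mathcal P$ and $h>0$,
$$
\Big|\rho_f(0)-\int k_h\,d\mu_f\Big|\le e_s(k)Mh^s+C(s,N)\|k\|_N(\eta^{-1}+M\eta^s)(h/\eta)^N .
$$

*Proof.* Extend $\rho_f|_I$ to a function $\tilde\rho\in\mathcal C^n(\mathbb R)$ whose $n$th derivative is constant on each side of $I$. Then $[\tilde\rho]_s\le M$, and
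$$
\int k_h\,d\mu_f-\rho_f(0)=\Big(\int k_h\tilde\rho-\tilde\rho(0)\Big)+\int_{|x|\ge\eta}k_h\,(d\mu_f-\tilde\rho\,dx).
$$
By scaling, the first term has modulus at most $e_s(k)Mh^s$.

Let $T$ be the Taylor polynomial of $\tilde\rho$ of degree $n$ at $0$. Since $|\tilde\rho-T|\le M|x|^s$ and $\int_I\rho_f\le1$, we have $\int_I|T|\le1+2M\eta^{s+1}$. Equivalence of norms on polynomials of degree at most $n$ gives
$$
|\tilde\rho(x)|\le C(s)(\eta^{-1}+M\eta^s)(|x|/\eta)^s,\qquad|x|\ge\eta .
$$
The second term is now bounded using $|k_h(x)|\le\|k\|_Nh^N|x|^{-N-1}$ and $\mu_f(\mathbb R)=1$. ∎

**Lemma A.2.** Let $\operatorname{Im}a_j\ge1$ for all $j\in J$, let $\beta\ge0$, and put $\omega=\beta+\sigma_J$. For real $x$, write $e^{i\beta x}B_J(x)=e^{i\theta(x)}$ with $\theta$ smooth and $\theta(0)=0$. Then $\theta'(0)=\omega$ and
$$
|\theta^{(p)}(x)|\le p!\,\omega(1+|x|)^2\quad(p\ge1),\qquad|\theta(x)-\omega x|\le\omega x^2(1+|x|)^2. \tag{A.3}
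$$
If $\sigma_J\ge1$, then also
$$
|W_J(x)|\le2\min\{1,(\sigma_J|x|)^{-1}\},\qquad|W_J(x)-1|\le5\sigma_J|x|. \tag{A.4}
$$

*Proof.* We have $\theta'=\beta+\sum_{j\in J}P_{a_j}$. Let $\operatorname{Im}a\ge1$. Since $|x-a|\ge1$, we have $|a|\le(1+|x|)|x-a|$, and hence $P_a(x)\le(1+|x|)^2P_a(0)$. Leibniz's rule applied to $(x-a)^{-1}(x-\overline a)^{-1}$ gives $|P_a^{(p-1)}|\le p!\,P_a$. This proves the first bound in (A.3), and Taylor's theorem gives the second.

If $\sigma_J|x|\ge1$, then (A.4) follows from $|B_J-1|\le2$. Otherwise $|x|\le1$, and
$$
|b_a(x)-1|=P_a(0)\frac{|x||a|}{|x-a|}\le2P_a(0)|x| .
$$
Summing over $J$ gives $|W_J(x)|\le2$. Moreover, (A.3) with $\beta=0$ gives
$$
|B_J(x)-1-i\sigma_Jx|\le4\sigma_Jx^2+\tfrac12\sigma_J^2x^2 .
$$
Dividing by $\sigma_J|x|$ completes the proof. ∎

### A.2. Pointwise error bounds

*Proof of Theorem 4.1.* The rational function $F$ is analytic in $\overline{\mathbb C_+}$, with $F(0)=1$ and $F(z)=\mathcal O(|z|^{-N})$ at infinity. Closing the contour in $\mathbb C_+$ gives
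$$
\mathrm{p.v.}\!\int\frac{F(x)}x\,dx=\pi i,\qquad\int x^{j-1}F(x)\,dx=0\quad(0<j<N).
$$
Taking imaginary parts gives the moment conditions for $K$.

Put $\gamma=m/N$. Since $1\le P_{a_j}(0)\le2$, we have $\max\{1,\gamma/2\}\le\sigma_{J_l}\le4\gamma$. By (A.4),
$$
|F(x)|\le\Big(\frac4{\gamma|x|}\Big)^N,\qquad|F(x)-1|\le10N2^N\gamma|x| .
$$
Using the first bound for $\gamma|x|\ge1$ and the second for $\gamma|x|\le1$, we obtain
$$
|K(x)|\le4\cdot8^N\gamma\,(1+\gamma|x|)^{-N-1}.
$$
Thus $k(x)=\gamma^{-1}K(x/\gamma)$ is an $N$th order kernel with $C_k\le4\cdot8^N$, and $K_\epsilon=k_h$. Part (i) follows from Lemma A.1 and (A.2).

For (ii), let $T$ be the Taylor polynomial of $\rho_f$ of degree $N-2$ at $0$. By Cauchy's estimates, the function $2M(2|x|/\eta)^{N-1}$ bounds $|\rho_f-T|$ for $|x|\le\eta/2$, and it bounds $|T|$ for $|x|\ge\eta/2$. Since $\int k_hT=\rho_f(0)$ and $\int|k||x|^{N-1}dx\le2C_k$,
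$$
E\le4C_kM\Big(\frac{2h}\eta\Big)^{N-1}+\sup_{|x|\ge\eta/2}|k_h(x)|\le128M\Big(\frac{16h}\eta\Big)^{N-1}+\frac8\eta\Big(\frac{16h}\eta\Big)^N .
$$
This proves (ii). ∎

## Appendix B. Proof of the optimal rate

To verify an asymptotic relation as $\ell\to\infty$, it suffices to do so along sequences on which $\lambda/m$ converges in $[0,\infty]$. By (5.3), $\Omega\sim\lambda$ when this limit is $0$, and $\Omega\sim2m$ when it is $\infty$. In the remaining case we use the continuity of $\Omega(m,\lambda)/m$ as a function of $\lambda/m$. Note also that $\frac23\ell\le\Omega\le2\ell$ and that $\Omega$ increases with $\lambda$.

### B.1. The Bohr–Favard constant

Let $\mathcal V$ be the space of real Schwartz functions $v$ with $\operatorname{supp}\widehat v\subset(-1,1)$. Let $\mathcal K$ be the set of $k\in\mathcal V$ that satisfy (A.1). By prescribing derivatives of Fourier transforms at $0$, we fix $v_0,\dots,v_n\in\mathcal V$ for which the matrix $\big(\int x^jv_l(x)\,dx\big)_{0\le j,l\le n}$ is the identity.

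**Lemma B.1.** We have $0<A_s=\inf_{k\in\mathcal K}e_s(k)<\infty$. Moreover, for every $\xi>0$ there is a Schwartz function $\varphi$ with $\operatorname{supp}\widehat\varphi\subset(0,\infty)$ such that
$$
[\operatorname{Re}(e^{ix}\varphi)]_s<1,\qquad\operatorname{Re}\varphi(0)>A_s-\xi. \tag{B.1}
$$

*Proof.* A multiple of $\cos x$ shows that $A_s>0$. Put $e_*=\inf_{\mathcal K}e_s$. If $[\psi]_s\le1$ and $\widehat\psi=0$ on $(-1,1)$, then for all $k\in\mathcal K$ and $x\in\mathbb R$,
$$
|\psi(x)|=\Big|\psi(x)-\int k(y)\psi(x+y)\,dy\Big|\le e_s(k).
$$
So every such $\psi$ is bounded, and $A_s\le e_*<\infty$.

For the reverse inequality we use the minimax theorem [9]. It states that $\inf_k\max_\psi=\max_\psi\inf_k$ for a function that is convex in $k$ on a convex set, and concave and continuous in $\psi$ on a compact convex set. The set $\mathcal B$ is convex, and it is compact for locally uniform convergence by the Arzelà–Ascoli theorem. The map $\psi\mapsto\int k\psi$ is continuous on $\mathcal B$ by dominated convergence. Hence some $\psi\in\mathcal B$ satisfies $\int k\psi\ge e_*$ for all $k\in\mathcal K$.

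Given $v\in\mathcal V$, put $\tilde v=v-\sum_j\big(\int x^jv\big)v_j$. Then $v_0+t\tilde v\in\mathcal K$ for all real $t$, which forces $\int\tilde v\psi=0$. Equivalently,
$$
\int v\,(q-\psi)=0,\qquad q(x)=\sum_{j=0}^n\Big(\int v_j\psi\Big)x^j .
$$
Thus the Fourier transform of $q-\psi$ vanishes on $(-1,1)$. Also $[q-\psi]_s\le1$ and $(q-\psi)(0)=\int v_0\psi\ge e_*$. Therefore $A_s\ge e_*$.

For (B.1), start from an admissible $\psi$ in the definition of $A_s$ with $\psi(0)$ close to $A_s$. Convolution with a narrow smooth probability density makes all derivatives of $\psi$ bounded. Replacing $\psi$ by $(1+2\tau)^{-s}\psi((1+2\tau)x)$ makes $\widehat\psi$ vanish for $|t|<1+2\tau$. Neither step increases the seminorm, and both change $\psi(0)$ as little as we wish.

Take $\chi\in\mathcal V$ with $|\chi|\le\chi(0)=1$. For $\tau'\le\tau$, the function $\chi(\tau'x)\psi(x)$ is Schwartz, and its Fourier transform vanishes for $|t|<1+\tau$. By Leibniz's rule, its seminorm is at most $1+o(1)$ as $\tau'\to0$. Multiply it by a constant slightly less than $1$, and let $e^{ix}\varphi$ be twice the positive-frequency part of the result. ∎

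### B.2. The equilibrium measure

For $z,w\in\mathbb C_+$, let
$$
d(z,w)=\Big|\frac{z-w}{z-\overline w}\Big|,\qquad\Gamma(z,w)=-\log d(z,w),\qquad U^\nu(z)=\int\Gamma(z,w)\,d\nu(w).
$$
Here $d$ is the pseudohyperbolic metric and $\Gamma$ is the Green function of $\mathbb C_+$. We have $|b_w(z)|=d(z,w)$ and $\partial_y\Gamma(x+iy,w)|_{y=0}=P_w(x)$.

**Lemma B.2.** The image $S_\kappa$ of the line $\operatorname{Im}w=\kappa$ under $Z_\kappa$ is a segment $[-L_\kappa,L_\kappa]+i$. The measure $\nu_\kappa$ has no atoms, $U^{\nu_\kappa}$ is continuous, and
$$
U^{\nu_\kappa}=\kappa\ \text{ on }S_\kappa,\qquad\int P_w(0)\,d\nu_\kappa(w)=\Omega(1,\kappa).
$$

*Proof.* The series for $Z=Z_\kappa$ converges locally uniformly away from its poles, because $\tan(w/2\pm ij\kappa)=\pm i+\mathcal O(e^{-2j\kappa})$ as $j\to\infty$. The sum is odd and $2\pi$-periodic, and it satisfies
$$
Z(\overline w)=\overline{Z(w)},\qquad Z(w+2i\kappa)=Z(w)+2i .
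$$
Hence $\operatorname{Im}Z(t\pm i\kappa)=\pm1$ for real $t$, and $S_\kappa$ has the stated form. Since $Z$ is analytic and nonconstant along the line $\operatorname{Im}w=\kappa$, the measure $\nu_\kappa$ has no atoms.

On the cylinder $\{|\operatorname{Im}w|<\kappa\}/2\pi\mathbb Z$, the function $Z$ has one simple pole, at $w=\pi$. The boundary circles are mapped onto $S_\kappa$ and its reflection $\overline{S_\kappa}$, so their images have winding number zero about every other point. By the argument principle, $Z$ takes each value outside $S_\kappa\cup\overline{S_\kappa}$ exactly once.

It takes no value in $S_\kappa\cup\overline{S_\kappa}$ on the open cylinder. Otherwise, by the open mapping theorem, some nearby value outside the segments would be taken both near that interior point and near the boundary. Since
$$
Z'(0)=\tfrac12\sum_j\operatorname{sech}^2(j\kappa)=\frac1{\Omega(1,\kappa)}>0,
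$$
$Z$ maps the upper half of the cylinder conformally onto $\mathbb C_+\setminus S_\kappa$.

The function $u=\operatorname{Im}Z^{-1}$ extends continuously, with the value $\kappa$ on $S_\kappa$ and $0$ on $\mathbb R\cup\{\infty\}$. For $\zeta\in\mathcal C_c^\infty(\mathbb C_+)$, Green's formula on the half-cylinder gives
$$
\int u\,\Delta\zeta=\int(u-\kappa)\Delta\zeta=\int(\operatorname{Im}w-\kappa)\,\Delta(\zeta\circ Z)=-\int_0^{2\pi}\zeta(Z(t+i\kappa))\,dt .
$$
Thus $\Delta u=-2\pi\nu_\kappa$. The superharmonic functions $u$ and $U^{\nu_\kappa}$ have the same Laplacian and vanish on $\mathbb R\cup\{\infty\}$, so they coincide. Finally, $\int P_w(0)\,d\nu_\kappa=\partial_yu(0)=1/Z'(0)$. ∎

**Lemma B.3.** The poles (5.4) satisfy $|\sigma-\Omega(m,\lambda)|\le2$. For any kernel (2.1) with these poles,
$$
|\alpha_j|\le4\pi e^\lambda\sup_{x\in\mathbb R}|xK(x)| .
$$

*Proof.* Let $\nu=m\nu_{\lambda/m}$. The distribution functions of $\nu$ and of the counting measure of the poles differ by at most $1/2$. The function $P_{c+i}(0)=2/(1+c^2)$ has total variation $4$. Integration by parts and Lemma B.2 give the first claim.

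The segment between consecutive poles has $\nu$-mass $1$, and $\Gamma(a_j,c+i)$ decreases with $|c-c_j|$. For $l>j$, it follows that $\Gamma(a_j,a_l)$ is at most the integral of $\Gamma(a_j,\cdot)$ over $[a_{l-1},a_l]$ with respect to $\nu$. For $l<j$ we use $[a_l,a_{l+1}]$ instead. Summing,
$$
\sum_{l\ne j}\Gamma(a_j,a_l)\le U^\nu(a_j)=\lambda,\qquad\text{so}\qquad|B'(a_j)|=\tfrac12\prod_{l\ne j}d(a_j,a_l)\ge\tfrac12e^{-\lambda}.
$$
The function $zK(z)B(z)$ is bounded and analytic in $\mathbb C_+$, so its modulus is at most $\sup|xK(x)|$. Its value at $a_j$ is $a_j\alpha_jB'(a_j)/(2\pi i)$, and $|a_j|\ge1$. ∎

### B.3. The upper bound

The next lemma turns band-limited kernels into rational ones.

**Lemma B.4.** Let $v\in\mathcal V$, $N\ge1$, and $\xi>0$. There is a $\sigma_0$ with the following property. For any distinct points $a_j$ with $\operatorname{Im}a_j\ge1$ and $\sigma\ge\sigma_0$, some function $R$ of the form (2.1) satisfies $\|R(\cdot/\sigma)-v\|_N\le\xi$.

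*Proof.* Choose $0<t_0<1$ with $\operatorname{supp}\widehat v\subset[-t_0,t_0]$, and put
$$
Q_\tau(x)=\Big|\frac{e^{i\tau x}-1}{\tau x}\Big|^{2N+2}.
$$
Fix $\tau>0$ so small that $(N+1)\tau<1-t_0$ and $\|vQ_\tau-v\|_N\le\xi/2$.

Each pole contributes at most $2$ to $\sigma$. For large $\sigma$ we can therefore choose disjoint index sets $J_1,\dots,J_{N+1}$ with $\tau\sigma\le\sigma_{J_l}\le\tau\sigma+2$, and the remaining poles contribute at least $t_0\sigma$. Order the remaining poles. For $0\le t\le t_0$, let $J(t)$ be the shortest initial segment of them with $\sigma_{J(t)}\ge t\sigma$, so that $\sigma_{J(t)}\le t\sigma+2$. For real $x$, define
$$
R(x)=\frac1\pi\operatorname{Re}\Big(\int_0^{t_0}\widehat v(t)B_{J(t)}(x)\,dt\Big)\prod_{l=1}^{N+1}|W_{J_l}(x)|^2 .
$$
The integral is a finite linear combination of Blaschke products. The factors of $R$ are real rational functions with disjoint sets of simple poles, so $R$ has the form (2.1).

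By (A.3), as $\sigma\to\infty$,
$$
B_{J(t)}(x/\sigma)\to e^{itx},\qquad W_{J_l}(x/\sigma)\to\frac{e^{i\tau x}-1}{i\tau x}.
$$
The convergence is uniform for bounded $x$, for $t\in[0,t_0]$, and over all sets of poles. Fourier inversion gives $R(x/\sigma)\to v(x)Q_\tau(x)$ in the same sense. By (A.4), $|R(x/\sigma)|\le C(1+|x|)^{-2N-2}$, where $C$ depends only on $v$, $N$, and $\tau$. The convergence therefore holds in $\|\cdot\|_N$. ∎

*Proof of the upper bound in Theorem 5.2.* Take the poles (5.4) with the parameters (5.2). In each of the three cases described at the start of this appendix, $\Omega(m',\lambda')\sim\Omega(m,\lambda)$. Lemma B.3 gives $\sigma\sim\Omega(m,\lambda)\to\infty$.

Fix $\xi>0$ and $N=n+2$. By Lemma B.1, some $k\in\mathcal K$ has $e_s(k)\le A_s+\xi$. Lemma B.4 provides functions $\tilde k,\tilde v_0,\dots,\tilde v_n$ of the form $R(\cdot/\sigma)$ that converge to $k,v_0,\dots,v_n$ in $\|\cdot\|_N$.

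Moments of order at most $n$ are continuous in this norm, so the moment matrix of the $\tilde v_l$ tends to the identity. Hence there are real coefficients $\beta_l\to0$ for which $k^*=\tilde k+\sum_l\beta_l\tilde v_l$ satisfies (A.1) exactly. We have $\|k^*-k\|_N\to0$. Since $N>s$, (A.2) gives
$$
e_s(k^*)\le e_s(k)+\int|k^*-k||x|^sdx\le A_s+\xi+o(1).
$$

The kernel $K(x)=\sigma k^*(\sigma x)$ has the form (2.1), and $K_\epsilon=k^*_h$ with $h=\epsilon/\sigma$. Here $h\to0$ uniformly for $\epsilon\le\epsilon_0$. By Lemma A.1, the error with exact data is at most $(A_s+\xi+o(1))Mh^s$.

Finally, $\sup|xK(x)|\le\|k^*\|_N$ is bounded. By Lemma B.3, the errors in the data change (2.2) by at most
$$
\frac\delta\pi\sum_j|\alpha_j|\le Cm'e^{\lambda'}\delta\le C\ell^{-s-1}M\epsilon^s=o(Mh^s).
$$
Since $\xi$ is arbitrary, the upper bound follows. ∎

### B.4. An extremal property of the equilibrium measure

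For the lower bound, we need a Blaschke product that is small at all the shifts and oscillates as slowly as possible at the origin. We first show that $\nu_\kappa$ is extremal for a continuous version of this problem.

**Lemma B.5.** Let $0<\lambda<\infty$, and consider at most $m$ points $a_j$ with $\operatorname{Im}a_j>1$. If $U=\sum_j\Gamma(\cdot,a_j)$ satisfies $U\le\lambda$ on the line $\mathbb R+i$, then $\sigma\le\Omega(m,\lambda)$.

*Proof.* Let $\nu$ be the sum of the harmonic measures of the half-plane $\operatorname{Im}w>1$ at the points $a_j$. It is a measure on $\mathbb R+i$ with bounded density and mass at most $m$. For $0<\operatorname{Im}z<1$, the function $\Gamma(z,\cdot)$ is bounded and harmonic in that half-plane, so $U^\nu(z)=U(z)$. By continuity, this also holds for $\operatorname{Im}z=1$.

Put $\kappa=\lambda/m$ and $D=U^\nu-mU^{\nu_\kappa}$. Then $D\le0$ on $S_\kappa$, by Lemma B.2. On the quadrant $t,y>0$, define
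$$
\Psi(t+iy)=\int_{-t}^tD(x+iy)\,dx .
$$
Let $V$ be the odd function with $V(c)=(\nu-m\nu_\kappa)([-c,c]+i)$ for $c\ge0$. We claim that
$$
\Psi(z)=\int_{\mathbb R}\Gamma(z,c+i)V(c)\,dc. \tag{B.2}
$$
By Fubini's theorem, it suffices to check this with $\nu-m\nu_\kappa$ replaced by a unit mass at $c_0+i$. Writing $g(x)=\Gamma(x+iy,i)$, which is even, both sides then equal $\int_{-t-c_0}^{t-c_0}g$.

Since $V$ is bounded and $\int\Gamma(z,c+i)\,dc=2\pi\min\{\operatorname{Im}z,1\}$, the function $\Psi$ is bounded. It is continuous on the closed quadrant and vanishes on both axes. On $S_\kappa$ we have $\Psi\le0$, because $D\le0$ there.

For $c\ge L_\kappa$ we have $V(c)\le m-m=0$. By (B.2), $\Psi$ is therefore subharmonic in the quadrant with $S_\kappa$ removed. The maximum principle for bounded subharmonic functions, which allows us to ignore the boundary point $\infty$, gives $\Psi\le0$ throughout.

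Near the origin, $D(x+iy)=(\sigma-\Omega(m,\lambda))y+\mathcal O(x^2+y^2)$. Hence
$$
0\ge\Psi(t+it)=2(\sigma-\Omega(m,\lambda))t^2+\mathcal O(t^3),
$$
and the lemma follows on letting $t\downarrow0$. ∎

**Lemma B.6.** Let $m\ge2$ and $0<\lambda<\infty$, and put
$$
\lambda^+=\lambda+\frac{\lambda\log2}{\log m}+2\log m+2 .
$$
Given at most $m$ distinct points $a_j$ with $\operatorname{Im}a_j\ge1$, there is a set $J$ of indices such that
$$
|B_J(a_j)|\le e^{-\lambda}\ \text{ for all }j,\qquad\sigma_J\le\frac{m^2+1}{m^2-1}\,\Omega(m,\lambda^+).
$$

*Proof.* Choose $J$ to maximize $\lambda|J|-\sum\Gamma(a_j,a_l)$, where the sum is over unordered pairs of distinct indices in $J$. Adding an index $j\notin J$ cannot increase this quantity, so $|B_J(a_j)|\le e^{-\lambda}$. For $j\in J$ we have $B_J(a_j)=0$. Removing an index cannot increase the quantity either, so
$$
\sum_{l\in J\setminus\{j\}}\Gamma(a_j,a_l)\le\lambda,\qquad j\in J. \tag{B.3}
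$$

Let $U=\sum_{l\in J}\Gamma(\cdot,a_l)$ and $r=m^{-2}$. Let $X$ be the union of the disks $\{z:d(z,a_l)<r\}$ for $l\in J$. If $z\in\partial X$, then $d(z,a_j)=r$ for some $j\in J$, and $d(z,a_l)\ge r$ for all $l\in J$. For $l\ne j$, the triangle inequality gives
$$
\Gamma(z,a_l)-\Gamma(a_j,a_l)\le\log\Big(1+\frac r{d(z,a_l)}\Big).
$$
The right-hand side is always at most $\log2$. If $d(a_j,a_l)>1/m$, then $d(z,a_l)\ge1/(2m)$, and it is at most $2/m$. By (B.3), at most $\lambda/\log m$ indices $l\ne j$ have $d(a_j,a_l)\le1/m$.

Adding these bounds to (B.3) and to $\Gamma(z,a_j)=2\log m$ gives $U\le\lambda^+$ on $\partial X$. By the maximum principle, $U\le\lambda^+$ on $\mathbb C_+\setminus X$.

The set $X$ lies above the line $\operatorname{Im}z=b$, where $b=(1-r)/(1+r)$. Since $\Gamma$ is invariant under dilations, Lemma B.5 applies to the points $a_l/b$ with $l\in J$. As $P_{a/b}(0)=bP_a(0)$, it gives $b\,\sigma_J\le\Omega(m,\lambda^+)$. ∎

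### B.5. The lower bound

*Proof of the lower bound in Theorem 5.2.* Define
$$
\omega=\min\Big\{2m,\ \lambda,\ \frac{m^2+1}{m^2-1}\Omega(m,\lambda^+)\Big\},\qquad h=\frac\epsilon\omega,
$$
with $\omega=2m$ if $\lambda=\infty$. By (5.3) and monotonicity, $\omega\ge\Omega(m,\lambda)$. We also have $\omega\sim\Omega(m,\lambda)$. This follows from (5.3) if $\lambda/m$ tends to $0$ or $\infty$, and from $\lambda^+\sim\lambda$ if it has a finite positive limit. In particular, $\omega\to\infty$ and $h\to0$.

Let $\mu_0\in\mathcal P$ have the density
$$
\rho_0(x)=\frac1{4\eta}\min\Big\{1,\frac{\eta^2}{x^2}\Big\},
$$
which is constant on $I$. Run any admissible algorithm on the exact data of $\mu_0$. This fixes its shifts $z_j$. Let $a_j$ be whichever of $z_j/\epsilon$ and $\overline{z_j}/\epsilon$ lies in $\mathbb C_+$, and discard repetitions.

There is a function $\Theta(z)=e^{i\beta z}B_J(z)$ with
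$$
\beta\ge0,\qquad\beta+\sigma_J=\omega,\qquad|\Theta(a_j)|\le e^{-\lambda}\ \text{ for all }j .
$$
Indeed, take $J$ to contain all the indices if $\omega=2m$, and take $J=\emptyset$ if $\omega=\lambda$. Otherwise take $J$ from Lemma B.6. In each case, set $\beta=\omega-\sigma_J$.

Fix $\xi>0$ and take $\varphi$ from Lemma B.1. Since $\widehat\varphi$ is supported in $(0,\infty)$, the function $\varphi$ extends analytically to $\mathbb C_+$. Integration by parts gives $|\varphi(z)|\le C_\varphi(1+|z|)^{-2}$ in $\overline{\mathbb C_+}$. Put
$$
H(z)=Mh^s\,\Theta(z/\epsilon)\,\varphi(z/h),\qquad\rho_\pm=\rho_0\pm\operatorname{Re}H .
$$
We check three properties, which hold for all large $\ell$, uniformly in $\epsilon\le\epsilon_0$ and in the shifts.

*The functions $\rho_\pm$ are probability densities.* Cauchy's theorem gives $\int H=0$. Also, $|H(x)|\le C_\varphi Mh^s(1+|x|/h)^{-2}$. This is at most $\rho_0(x)$ once $h\le\eta$ and $4\eta C_\varphi Mh^s\le1$.

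*They define measures in $\mathcal P$.* Write $\Theta(x/\omega)=e^{ix}e^{i\vartheta(x)}$, where $\vartheta(0)=\vartheta'(0)=0$. For $\omega\ge1$ and $p\ge2$, (A.3) gives $|\vartheta^{(p)}(x)|\le p!\,\omega^{-1}(1+|x|)^2$. Hence each derivative of $\Theta(x/\omega)-e^{ix}$, including the zeroth, is bounded by $\omega^{-1}$ times a fixed polynomial in $|x|$. Since $\varphi$ is Schwartz, $\Theta(x/\omega)\varphi(x)\to e^{ix}\varphi(x)$ uniformly on $\mathbb R$, together with the derivatives of order up to $n+1$. By (B.1) and scaling, for large $\ell$,
$$
[\rho_\pm]_{s,I}\le[\operatorname{Re}H]_s=M\,\big[\operatorname{Re}\big(\Theta(\cdot/\omega)\varphi\big)\big]_s\le M .
$$

*The data of $\mu_0$ are permitted answers for both.* For $z\in\mathbb C_+$, Cauchy's formula gives
$$
\int_{\mathbb R}\frac{\operatorname{Re}H(x)}{x-z}\,dx=\pi iH(z),
$$
and the integral at $\overline z$ is the complex conjugate. The perturbation therefore changes $G(z_j)$ by at most
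$$
\pi C_\varphi Mh^se^{-\lambda}=\pi C_\varphi\,\omega^{-s}\delta\le\delta .
$$

The algorithm may thus receive the same answers for $\rho_+$ and $\rho_-$, in which case it returns the same estimate. For one of the two densities, its error is at least
$$
\tfrac12|\rho_+(0)-\rho_-(0)|=Mh^s|\operatorname{Re}\varphi(0)|\ge(A_s-\xi)M(\epsilon/\omega)^s .
$$
Since $\omega\sim\Omega(m,\lambda)$ and $\xi$ is arbitrary, the proof is complete. ∎
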